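\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\n}{\mathbf{n}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}
\title{Signed versus non-negative random multiplication: stationarity of
$\mathbb{Z}$-valued RMINAR models is undecidable at a large fixed order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An auto-regression with independent integer-valued random coefficients (RMINAR)
is known to be strictly stationary whenever each coefficient vanishes with
positive probability. This paper determines how far that condition can be
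relaxed. For non-degenerate innovations, an integer-valued stationary solution
exists exactly when some product of the attainable companion matrices is zero.
With $\N$-valued coefficients this is the known condition, which is therefore
necessary. With $\Z$-valued coefficients it is strictly weaker, and the main
result is that no algorithm can check it. This holds at a fixed, very large
order, for coefficients that are mutually independent, non-degenerate and take a
bounded number of values. In the same class, the sign of the Lyapunov exponent is
undecidable and the mixing times of the stationary models have no computable
bound. Earlier undecidability results for matrix products choose the matrices
freely, whereas independence makes every combination of coefficient values
attainable. The unwanted combinations are controlled by using a real and an
$\ell$-adic argument together.
\end{abstract}

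\section{Introduction}

Whether a random coefficient auto-regression (RCAR) has a strictly stationary
solution is usually settled in one of three ways. The first uses moments. It
compares with one the spectral radius of the expected Kronecker square of the
companion matrix (Nicholls and Quinn, 1982). This is a finite computation, but it
misses the stationary models with infinite variance.

The second way uses the largest Lyapunov exponent $\gamma$ of the companion
matrices. Under logarithmic moment assumptions, $\gamma<0$ is sufficient, and for
irreducible models it is also necessary for a causal solution (Brandt, 1986;
Bougerol and Picard, 1992). The condition is sharp, but it is expressed through a
limit.

The third way is specific to integer-valued coefficients. Aknouche, Gouveia and
Scotto (2023) introduced the RMINAR($p$) model, an RCAR whose $p$ coefficients
and innovation are mutually independent and integer-valued. They proved that it
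is stationary and ergodic whenever each coefficient has an atom at zero, whatever
the means and variances. Their condition can be read off the supports of the
coefficients. When it fails, they return to $\gamma<0$. It is natural to ask for
a condition on the supports that can still be checked and is also necessary.

For general matrices an obstacle is known. A family of matrices is called
\emph{mortal} if some product of its members is zero. Mortality is undecidable
for $3\times3$ integer matrices (Paterson, 1970; see Cassaigne {\it et al.},
2014, for small families), and Quartz {\it et al.} (2026) recently extended this
to $2\times2$ matrices. Tsitsiklis and Blondel (1997) deduced from mortality that
Lyapunov exponents cannot be computed. Stability is also undecidable for some
non-linear stochastic models, such as constrained random walks (Gamarnik, 2002)
and Hawkes processes with inhibition (Baeumer and Kresin, 2026).

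These results do not cover the RMINAR model. Their matrices are designed one by
one, with entries that cooperate. In an RMINAR model only the first row is
random, and by independence the attainable rows form a Cartesian product. Once a
few carefully designed rows are attainable, so is every hybrid of them, and any
hybrid may create a zero product. This product structure is what gives the
theorem of Aknouche {\it et al.} (2023), so it might be expected to make the
whole problem tractable.

This paper shows that it does so for non-negative coefficients and not for signed
ones. With non-degenerate innovations, the condition of Aknouche {\it et al.}
(2023) is necessary in the $\N$-valued case. In the $\Z$-valued case there is a
fixed, very large order at which stationarity is undecidable, even for
non-degenerate coefficients with a bounded number of values. Equivalently,
mortality is undecidable for Cartesian product families of companion matrices.

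The proof is a reduction from Hilbert's tenth problem. Two of its devices have
clear precedents. Bell {\it et al.} (2008) evaluate polynomials by products of
matrix powers, and Quartz {\it et al.} (2026) expose a wrong step by a prime that
enters a denominator and never leaves it. In a product family the second device
does not suffice. The coefficient value that starts the computation is available
at every later time, where it could remove the prime again. The new step is a
positivity argument over the reals that confines this value to one position. Both
arguments are then made to hold for the same rational coefficients.

Section \ref{s2} gives the exact stationarity condition and compares the two
kinds of coefficients. Section \ref{s3} states the undecidability theorem and its
consequences. Section \ref{s4} describes the construction behind it, in four
stages, and Section \ref{s5} concludes. The proofs are collected in two
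appendices.

\section{Stationarity conditions: non-negative versus signed coefficients}
\label{s2}

This section identifies stationarity with mortality and then examines mortality
for each kind of coefficient.

\subsection{The exact condition}

The RMINAR($p$) model is
\begin{equation}
Y_t=\sum_{i=1}^p\Phi_{it}Y_{t-i}+\varepsilon_t,\qquad t\in\Z,\label{model}
\end{equation}
where $\{\Phi_{it}\}$ ($i=1,\dots,p$) and $\{\varepsilon_t\}$ are mutually
independent iid $\Z$-valued sequences. Throughout, $\varepsilon_t$ is
non-degenerate and solutions are $\Z$-valued. With
$\mathbf Y_t=(Y_t,\dots,Y_{t-p+1})'$, the model reads
$\mathbf Y_t=A_t\mathbf Y_{t-1}+e_1\varepsilon_t$. Here $e_j$ is the $j$th
coordinate vector and $A_t$ is the companion matrix with first row
$(\Phi_{1t},\dots,\Phi_{pt})$. Let $S_i$ be the support of $\Phi_{it}$. The
support $\mathcal A$ of $A_t$ consists of the companion matrices with first row
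in $S_1\times\dots\times S_p$. The sufficient condition of Aknouche {\it et al.}
(2023, Theorems 1 and 2) is
\begin{center}
\textbf{A0}: \ $0\in S_i$ for $i=1,\dots,p$.
\end{center}

\begin{theo}\label{t1}
Model \eqref{model}, with non-degenerate $\varepsilon_t$, has a $\Z$-valued
strictly stationary solution if and only if $\mathcal A$ is mortal. The solution
is then unique, causal and ergodic.
\end{theo}
\begin{proof}See Appendix A.\end{proof}

\begin{rem}\label{r1}
A non-zero integer matrix has norm at least one. Hence, when the coefficients
have logarithmic moments, $\gamma=-\infty$ if $\mathcal A$ is mortal and
$\gamma\ge0$ otherwise. This is the observation used by Tsitsiklis and Blondel
(1997). Theorem \ref{t1} is thus an integer version of the theorem of Bougerol
and Picard (1992), in which neither moments nor causality are assumed.
\end{rem}

\subsection{The $\N$-valued and $\Z$-valued cases}

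\begin{proposition}\label{p1}
If all $S_i\subset\N$, then $\mathcal A$ is mortal if and only if \textbf{A0}
holds.
\end{proposition}
\begin{proof}
Under \textbf{A0}, $\mathcal A$ contains a nilpotent matrix. If $0\notin S_i$,
start the homogeneous recursion from $(1,\dots,1)'$. Then $y_t\ge y_{t-i}\ge1$
for all $t$, so no product is zero.
\end{proof}

For signed coefficients, $0\in S_p$ remains necessary, since otherwise all
members of $\mathcal A$ are invertible. The rest of \textbf{A0} can be replaced
by cancellation.

\medskip\noindent\textbf{Example 2.1} Let $p=2$, $S_1=\{1,2\}$ and
$S_2=\{-1,0\}$. The successive rows $(1,0)$, $(1,-1)$, $(1,0)$ give $y_1=y_0$ and
$y_2=y_3=0$ from any initial values. The model is stationary although
\textbf{A0} fails.

\section{Undecidability for the $\Z$-valued RMINAR model}\label{s3}

\subsection{Main result}

By Theorem \ref{t1}, stationarity depends on the supports $S_i$ alone. The next
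result shows that this dependence is not computable.

\begin{theo}\label{t2}
There are integers $p$ and $N$ for which no algorithm solves the following
problem: given sets $S_1,\dots,S_p\subset\Z$ with $2\le|S_i|\le N$, decide
whether the RMINAR($p$) model \eqref{model}, with these supports and
non-degenerate innovations, has a $\Z$-valued strictly stationary solution.
\end{theo}
\begin{proof}See Section \ref{s4} and Appendix B.\end{proof}

For a stationary model, let the \emph{mixing time} be the first $t$ at which the
law of $\mathbf Y_t$, started from $\mathbf Y_0=0$, is within total variation
distance $1/2$ of the stationary law.

\begin{proposition}\label{p2}
Consider the models of Theorem \ref{t2} with $\Phi_{it}$ uniform on $S_i$ and
$\varepsilon_t$ uniform on $\{0,1\}$.

i) It is undecidable whether $\gamma<0$.

ii) The stationary models can be enumerated by an algorithm, but the
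non-stationary ones cannot.

iii) No computable function of $(S_1,\dots,S_p)$, defined for all these models,
bounds the mixing times of the stationary ones.
\end{proposition}
\begin{proof}See Appendix A.\end{proof}

\subsection{The reversed recursion}

The proof reads the homogeneous equation backwards in time. Put $d=p-1\ge2$. Let
$B_1,\dots,B_p$ be finite non-empty sets of rationals with $0\notin B_1$ and
$B_p=\{b_p\}$, $b_p\ne0$. A \emph{row} is a vector
$b\in B_1\times\dots\times B_p$, and a \emph{word} is a sequence of rows
$b(1),\dots,b(T)$ with $T\ge1$. The \emph{solution} of a word is given by
\begin{equation}
x_t=0\ \ (t<0),\qquad x_0=1,\qquad x_t=\sum_{i=1}^pb_i(t)x_{t-i}\ \ (1\le t\le T).
\label{word}
\end{equation}
The word is \emph{null} if $x_T=0$. Let $C(b)$ be the $d\times d$ companion
matrix with first row $-(b_2,\dots,b_p)/b_1$, and consider the condition
\begin{center}
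\textbf{T}: \ every $g\in SL_d(\Z)$ is a scalar multiple of a product of matrices
$C(b)$.
\end{center}
Choose an integer $K\ge1$ such that the following sets consist of integers:
\begin{equation}
S_j=-K^jB_{p-j}/b_p\quad(1\le j\le d),\qquad S_p=\{0,K^p/b_p\}.\label{supp}
\end{equation}

\begin{proposition}\label{p3}
If the family $\mathcal A$ given by \eqref{supp} is mortal, there is a null word.
Under \textbf{T} the converse holds.
\end{proposition}
\begin{proof}See Appendix A.\end{proof}

\section{Four-stage construction}\label{s4}

There is a $k\ge2$ such that no algorithm decides whether an integer polynomial
$F(n_1,\dots,n_{k-1})$ of degree at most $4$ has a zero in $\N^{k-1}$
(Matiyasevich, 1993; by Jones, 1982, $58$ unknowns suffice). This section
attaches to $F$ sets $B_i$ that satisfy \textbf{T} and admit a null word exactly
when $F$ has such a zero. The first stage encodes polynomials in sequences. The
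second describes the words intended to evaluate $F$. The third imposes the
requirements that exclude other null words, and the fourth defines the sets. The
polynomial $F$ enters only at the fourth stage. Intervals of time are sets of
integers.

\subsection{Encoding polynomials}

Put
\[
M=5^k,\qquad\mu=3^{-M},\qquad D(z)=(1+\mu z^M)^5 .
\]
A polynomial $f(z)=\sum f_iz^i$ acts on sequences by $(f*v)_t=\sum f_iv_{t-i}$.
Let $\Y$ be the space of two-sided sequences $y$ with $D*y=0$ and $y_t=0$ for
$t\equiv0,1\pmod M$. On each of the other residue classes, $y_{r+nM}$ is
$(-\mu)^n$ times an arbitrary polynomial in $n$ of degree at most $4$. Write
$(\tau y)_t=y_{t+1}$. The following fact is used repeatedly.
\begin{quote}
(Y) If $10M$ consecutive terms of $y\in\Y$ are all non-negative, or all belong to
$\{0,\pm1\}$, then $y=0$.
\end{quote}
Indeed, in both cases $y_t=-\sum_{j=1}^5\binom5j\mu^jy_{t-jM}$ forces the last
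$5M$ of these terms to vanish.

Let $L$ be a multiple of $M$, to be chosen later. Take disjoint sets
$R_1,\dots,R_k\subset\{2,\dots,M-1\}$ with $|R_j|=5^{k-j}$ and $R_k=\{2\}$. Let
$m_r$ ($r\in R_j$) list the monomials in $n_{j+1},\dots,n_k$ of degree at most
$4$ in each variable. For $G=\sum_{r\in R_j}G_r(n_j)m_r$ with $\deg G_r\le4$,
define $E_jG\in\Y$ by
\[
(E_jG)_{L+nM+r}=(-\mu)^nG_r(n)\qquad(r\in R_j,\ n\in\Z),
\]
with zeros on the other classes. For $j<k$ put
$X_jy=E_{j+1}\big(\sum_{r\in R_j}y_rm_r\big)$. A shift followed by $X_j$ then
substitutes a value for one variable:
\begin{equation}
X_j\tau^{L+nM}E_jG=(-\mu)^nE_{j+1}\big(G|_{n_j=n}\big).\label{subst}
\end{equation}

\subsection{Frames and intended words}

Let $p\ge12M$, $L\ge3p$ and $I_j=(jL-p,jL]$. A \emph{frame} over a field of
characteristic zero consists of the following data.
\begin{itemize}
\item[(F1)] A polynomial $a(z)=1-\sum_{i=1}^pa_iz^i$ of degree $p$ that is
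divisible by $(1-z^M)D(z)$, and two scalars $\theta,\eta$.
\item[(F2)] A \emph{clock} $(\chi_t)_{t\le kL}$ that is $M$-periodic on each of
$I_1,\dots,I_k$, with $\chi_t=0$ for $t<0$ and
\[
\chi_0=1,\quad\chi_1=a_1,\quad\chi_2=(a_1+\theta)a_1+a_2,\quad
(a*\chi)_t=0\ \ (3\le t\le p).
\]
\item[(F3)] Scalars $\Delta_i(t)$ ($2\le i\le d$, $p<t\le kL$) such that
\begin{equation}
\sum_{i=2}^d\Delta_i(t)v_{t-i}=(a*v)_t\label{frame}
\end{equation}
for $v=\chi$. If $jL<t\le(j+1)L$ with $1\le j<k$, equation \eqref{frame} is also
required for all sequences $v_{jL+r}=y_r+\eta(X_jy)_r1_{\{r\ge1\}}$, $y\in\Y$.
\end{itemize}
Fix a rational basis of $\Y$. For each $t$, (F3) is then a finite linear system
in the $\Delta_i(t)$. The frame is \emph{regular} if all these systems have full
row rank.

The vector $(a_1,\dots,a_p)$ is the \emph{base row}. Any other row is described
by its \emph{increments} $b_i-a_i$, and the increment at lag $p$ is always zero.
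The frame defines $kL$ rows. The first $p$ are base rows, except for the
increment $\theta$ at lag $1$ of row $2$. Row $t>p$ has the increments
$\Delta_i(t)$ at lags $2,\dots,d$ and none at lag $1$.

For $\n=(n_1,\dots,n_{k-1})\in\N^{k-1}$, the infinite \emph{intended word}
$w(\n)$ is obtained by inserting $n_jM$ base rows after row $jL$ ($j<k$) and
continuing with base rows after row $kL$. Let $\chi^\n$ be the clock with its $k$
periodic stretches prolonged accordingly. Finally, put
\[
\beta=\chi_{kL+2-M}/\chi_{kL},\qquad\theta'=-\beta/a_1 .
\]
Suppose that the last row $T$ of a word has no increment at lag $1$. Adding
$\theta'$ at lag $1$ of row $T-1$ then changes $x_T$ into $x_T-\beta x_{T-2}$. At
the end of an intended word this cancels the clock and leaves a multiple of
$F(\n)$.

\subsection{Real and $\ell$-adic requirements}

Let $c>0$ be small, depending on $M$ only, and put $s=c^2/(1+c^2/4)$. Define
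\[
h_0^*=1,\quad h_1^*=-c,\quad h_2^*=c,\qquad
h_n^*=\begin{cases}c,&n\equiv0,1\pmod M,\\ s,&\text{otherwise,}\end{cases}
\quad(n\ge3).
\]
Write $1/a(z)=\sum h_nz^n$, with $h_n=0$ for $n<0$, and set
\[
\Theta=\big(\tfrac12-2c^3,\tfrac12-\tfrac12c^3\big),\qquad
\Omega_\infty=\Theta\times(0,c^6/p)^{d-1}.
\]
The real requirements on a frame are:
\begin{itemize}
\item[(R1)] $\sup_{n\ge0}|h_n-h_n^*|<c^6$.
\item[(R2)] $\theta\in\Theta$ and $\frac12<\theta'<\frac12+2c^3$.
\item[(R3)] $\chi_t>0$ for $t\ge2$, and $0<\Delta_i(t)<c^6/p$ for all $i,t$.
\item[(R4)] For some row $b$ with increments in $\Omega_\infty$ at lags
$1,\dots,d$, the polynomial $\sum b_iz^{i-1}$ has $d$ simple zeros of equal
modulus.
\end{itemize}
Lemma \ref{lreal} gives a real frame with these properties, and fixes $c$, $p$
and $L$. Their effect is that, in a null word, increments at lag $1$ can occur
only in the second and the penultimate rows (Lemma \ref{lrigid}).

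Lemma \ref{lpattern} then supplies a prime $\ell>3$ and numbers
$\bar a_i,\bar\chi_t,\bar\Delta_i(t),\sigma_i,\sigma_i'$ in the ring $\Z_\ell$ of
$\ell$-adic integers. Congruences between such numbers are modulo $\ell\Z_\ell$.
The $\ell$-adic requirement is
\begin{equation}
\ell a_i\equiv\bar a_i,\qquad\ell\chi_t\equiv\bar\chi_t,\qquad
\ell\Delta_i(t)\equiv\bar\Delta_i(t),\qquad\eta\in\Z_\ell .\label{cong}
\end{equation}
Its effect is to expose every unintended choice at the other lags. By Lemma
\ref{lrational}, some rational frame with $\eta\ne0$ satisfies (R1)--(R4) and
\eqref{cong}. One such frame is fixed from now on.

\subsection{The supports}

Let $\Omega_\ell$ be the set of $\Delta\in\Q_\ell^d$ such that
$\ell\Delta_1\equiv0$ and, for each $i\ge2$, $\ell\Delta_i\equiv\sigma_i$ or
$\ell\Delta_i\equiv\sigma_i'$. Lemma \ref{ltrans} gives a finite set $\mathcal R$
of rational increment vectors, lying in both $\Omega_\infty$ and $\Omega_\ell$,
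whose rows already satisfy \textbf{T}.

Now let $F$ be given, and regard it as a polynomial in $n_1,\dots,n_k$ that does
not involve $n_k$. For $p<t\le L$, redefine the single increment $\Delta_2(t)$ so
that \eqref{frame} holds for
\[
v_t=\chi_t+\zeta(E_1F)_t1_{\{t>p\}}
\]
in place of $\chi$. Here $\zeta$ is the first of $1,\frac12,\frac14,\dots$ for
which $v_t>0$ on $[2,L]$ and the new increments lie in $(0,c^6/p)$. It exists by
(R3) and continuity. The congruences for the increments in \eqref{cong} survive,
because $\ell v_t\equiv\ell\chi_t$ and $\ell v_{t-2}$ is an $\ell$-adic unit.
With the redefined increments, put $B_p=\{a_p\}$ and
\begin{equation}
\begin{split}
B_1&=a_1+\big(\{0,\theta,\theta'\}\cup\{\Delta_1:\Delta\in\mathcal R\}\big),\\
B_i&=a_i+\big(\{0\}\cup\{\Delta_i(t):p<t\le kL\}\cup
\{\Delta_i:\Delta\in\mathcal R\}\big),\quad2\le i\le d .
\end{split}\label{sets}
\end{equation}
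The frame and $\mathcal R$ are fixed finite lists of rationals. So the supports
\eqref{supp} are computable from $F$, and their sizes lie between $2$ and a
constant $N$. Also $0\notin B_1$, since $a_1=h_1$ is close to $-c$ and the
non-zero increments at lag $1$ are close to $\frac12$.

\section{Conclusion}\label{s5}

This paper determined how far the stationarity theorems for RMINAR models can be
extended when the innovations are non-degenerate. For $\N$-valued coefficients,
condition \textbf{A0} cannot be weakened. For $\Z$-valued coefficients it can be
weakened to mortality and no further. At a sufficiently large fixed order, every
sufficient condition that an algorithm can decide misses some stationary models,
even with independent and finitely supported coefficients.

The order and the support sizes given by the proof are enormous and were not
computed. The constructed supports are also very sparse, unlike those of the
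Skellam and similar laws, which satisfy \textbf{A0}. For $p=1$ the criterion is
simply $0\in S_1$. The smallest order at which the problem is undecidable is not
determined here, and neither is the status of supports that are intervals of
integers.

\begin{appendices}
\section{Proof of Theorem \ref{t1} and Propositions \ref{p2} and \ref{p3}}

Put $\Pi_j=A_n\cdots A_{j+1}$ and $Z_n=\sum_{j=1}^n\Pi_je_1\varepsilon_j$, so
that $\mathbf Y_n=\Pi_0\mathbf Y_0+Z_n$. The Kolmogorov--Rogozin inequality
(Rogozin, 1961) is used in the following form. If $m$ independent real variables
have no atom larger than $\alpha<1$, their sum has no atom larger than an
absolute constant times $(m(1-\alpha))^{-1/2}$.

\begin{lemma}\label{latom}
Let $n\ge p$ and suppose that no product of $n$ members of $\mathcal A$ is zero.
Given $A_1,\dots,A_n$, no value of $Z_n$ has probability above
$C_\varepsilon\lfloor n/p\rfloor^{-1/2}$, where $C_\varepsilon$ depends only on
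the law of $\varepsilon_t$.
\end{lemma}
\begin{proof}
For $p\le j\le n$, the vectors $e_1,A_je_1,\dots,A_j\cdots A_{j-p+2}e_1$ form a
triangular basis. Since $\Pi_j\ne0$, one of $\Pi_je_1,\dots,\Pi_{j-p+1}e_1$ is
non-zero. So at least $\lfloor n/p\rfloor$ of the vectors $\Pi_je_1$ are
non-zero. Apply to $Z_n$ a linear form that vanishes on none of these, and then
the inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
If $\mathcal A$ is mortal, a block with zero product occurs a.s.\ in the past of
every $t$. The series $\sum_{j\ge0}A_t\cdots A_{t-j+1}e_1\varepsilon_{t-j}$ then
has finitely many non-zero terms, solves the equation, and equals any other
solution. As a fixed function of the present and past inputs, it is stationary
and ergodic.

Conversely, take a stationary solution and a finite set $G\subset\Z^p$ with
$\mathbb P(\mathbf Y_0\in G)\ge3/4$. If $\mathcal A$ is not mortal, Lemma
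\ref{latom} gives
\[
\tfrac12\le\mathbb P(\mathbf Y_0\in G,\mathbf Y_n\in G)
\le\sum_{u,v\in G}\mathbb P(Z_n=v-\Pi_0u)
\le|G|^2C_\varepsilon\lfloor n/p\rfloor^{-1/2},
\]
which fails for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Part i) follows from Theorems \ref{t1} and \ref{t2} and Remark \ref{r1}. For ii),
mortal families are enumerated by searching for a zero product. An enumeration of
the others would make mortality decidable.

For iii), suppose that a bound $t$ on the mixing time can be computed. At any
time up to $t$, the chain started from zero takes at most $(2N^p)^t$ values. So
the stationary law, if it exists, has an atom of size at least
$\frac12(2N^p)^{-t}$. Compute $n$ such that
$C_\varepsilon\lfloor n/p\rfloor^{-1/2}$ is smaller than this. The stationary
solution is causal, so Lemma \ref{latom} applies conditionally on $\mathbf Y_0$
and shows that some product of length $n$ is zero. Checking these products would
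decide stationarity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
The substitution $y_t\mapsto K^ty_t$ shows that $K$ does not affect mortality, so
work over $\Q$ with $K=1$. Read backwards, $n$ steps of the homogeneous recursion
become
\begin{equation}
b_0(t)x_t=\sum_{i=1}^pb_i(t)x_{t-i},\qquad1\le t\le n,\label{back}
\end{equation}
with arbitrary rows $b(t)$ and arbitrary $b_0(t)\in\{0,1\}$. Let $V$ be the space
of solutions of \eqref{back} that vanish for $t\le0$. Since $b_p\ne0$, taking the
last $p$ terms identifies $V$ with the kernel of the corresponding matrix
product. So $\mathcal A$ is mortal if and only if $\dim V=p$ for some system
\eqref{back}.

Suppose there is no null word. Let $r$ be the first index at which a non-zero
$x\in V$ does not vanish, so that $b_0(r)=0$. If there were a next index $t>r$
with $b_0(t)=0$, the word $b(r+1),\dots,b(t)$ would be null. Hence $r$ is the
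last index with $b_0(r)=0$, and $\dim V\le1$.

Now assume \textbf{T} and fix a null word. Consider systems with $b_0(n)=0$, so
that $x_n$ is free. Then $\dim V=1+\dim V'$, where $V'\subset\Q^d$ is the set of
vectors $u=(x_{n-1},\dots,x_{n-d})'$, $x\in V$. Appending a row $b$ with $b_0=0$
replaces $V'$ by $C(b)V'$. Next consider appending the null word, with $b_0=1$ in
all its rows but the last. This creates one new free variable and imposes one
linear condition on $(x_n,u)$. The coefficient of $x_n$ in that condition is
zero, because the word is null. So the condition is $f(u)=0$ for a fixed linear
form $f$, and $\dim V$ increases by one if $V'\subset\ker f$. The group
$SL_d(\Z)$ is transitive on rational hyperplanes. Hence, while $V'\ne\Q^d$,
condition \textbf{T} allows $V'$ to be moved into $\ker f$ first. Repeating these
two steps gives $\dim V=p$.
\end{proof}

\section{Proof of Theorem \ref{t2}}

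Lemmas \ref{lrigid}--\ref{lreal} concern the real requirements and Lemma
\ref{lpattern} the $\ell$-adic one. Lemmas \ref{lrational} and \ref{ltrans}
combine them, and Lemma \ref{lsim} evaluates the intended words.

\begin{lemma}\label{lrigid}
Let $c$ be sufficiently small and assume (R1). Consider a word of length $T$
whose row $t$ has increment
$\theta_t\in\{0\}\cup(\frac12-2c^3,\frac12+2c^3)$ at lag $1$ and increments in
$[0,c^6/p]$ at lags $2,\dots,d$. If the word is null, then $T\ge4$, $\theta_t=0$
for $t\notin\{2,T-1\}$, and $\theta_2+\theta_{T-1}>1-c^3$.
\end{lemma}
\begin{proof}
All implied constants in this proof are absolute. Let $\delta_i(r)$ be the
increment at lag $i$ of row $r$. Then $x_t=\sum_{r=0}^th_{t-r}u_r$, where $u_0=1$
and $u_r=\sum_i\delta_i(r)x_{r-i}$ for $r\ge1$. The only negative $h_n$ is $h_1$,
which multiplies $u_{t-1}$. For $t\ge2$, express $u_{t-1}$ through the earlier
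$u_r$ to get
\[
x_t=\sum_{\substack{0\le r\le t\\ r\ne t-1}}g_{t,r}u_r,\qquad
g_{t,r}=h_{t-r}-c\theta_{t-1}h_{t-r-2}+O(c^6).
\]
Here $g_{t,t}=1$. Up to $O(c^6)$, $g_{t,r}$ equals $c(1-\theta_{t-1})$ for
$t-r=2$, equals $s+c^2\theta_{t-1}$ for $t-r=3$, and lies in
$[s-c^2\theta_{t-1},c]$ for $t-r\ge4$. Thus $c^2/3\le g_{t,r}\le1$.

If $\theta_1\ne0$, then $x_1>0$, and all $x_t>0$ by induction. So $\theta_1=0$
and $x_1=h_1<0$. Substituting the definition of $u_r$ gives
\begin{equation}
x_t=G_t+\sum_{\substack{1\le r\le t\\ r\ne t-1}}\ \sum_{i\ne r-1}
g_{t,r}\delta_i(r)x_{r-i},\label{pos}
\end{equation}
where $G_t$ is the sum of $g_{t,0}$ and the terms containing $x_1$. One has
$G_2=c(1-\theta_2)+O(c^6)$ and $G_3=g_{3,0}+O(c^6)$. For $t\ge4$,
\begin{align*}
G_t&=h_t^*-c(\theta_2+\theta_{t-1})h^*_{t-2}
+c^2\theta_2\theta_{t-1}h^*_{t-4}+O(c^6)\\
&\ge s-c^2(\theta_2+\theta_{t-1})+c^2s\,\theta_2\theta_{t-1}-O(c^6)\\
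&=c^2(1-\theta_2-\theta_{t-1})+c^2s\big(\theta_2\theta_{t-1}-\tfrac14\big)-O(c^6).
\end{align*}
The inequality holds term by term if $t\ne5$. For $t=5$, the gain
$(\theta_2+\theta_4)c(c-s)$ in the second term covers the loss
$c^2\theta_2\theta_4(c+s)$ in the third. Consequently $G_t\ge c^2/4$ if $t\le3$
or $\theta_2\theta_{t-1}=0$. Otherwise
\begin{equation}
G_t\ge c^2(1-\theta_2-\theta_{t-1})-O(c^6)\ge-5c^5.\label{main}
\end{equation}

Let $m$ be the first index $m\ge3$ with $\theta_m\ne0$, or $m=\infty$ if there is
none. By \eqref{pos} and induction, $x_t\ge c^2/4$ for $2\le t\le m$, and
\[
x_{m+1}\ge G_{m+1}+\theta_{m+1}c^2/4\ge-5c^5 .
\]
For $t\ge m+2$, the term $r=m$, $i=1$ of \eqref{pos} is at least $c^4/36$. The
terms containing $x_{m+1}$ add up to at least $-5c^5$. By induction,
$x_t\ge c^4/36-10c^5>0$. A null word therefore has $T=m+1$, $\theta_T=0$ and
$G_T\le0$. Now \eqref{main} gives $\theta_2+\theta_{T-1}\ge1-O(c^4)$.
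\end{proof}

The next lemma uses Mergelyan's theorem (Rudin, 1987, Theorem 20.5). On a compact
plane set with connected complement, every continuous function that is
holomorphic in the interior is a uniform limit of polynomials.

\begin{lemma}\label{lbase}
Let $c$ be sufficiently small and $\theta=\frac12-c^3$. For some $p\ge12M$ there
is a real polynomial $a$ satisfying (F1) and (R1) such that

i) $a^\circ(z)=a(z)/(1-z^M)$ has no zero in $|z|\le1$ and none on $(0,\infty)$;

ii) $Q(z)=\theta+\sum a_iz^{i-1}$ satisfies $Q(z)=(z/4)^dQ(16/z)$ and has $d$
simple zeros on $|z|=4$.
\end{lemma}
\begin{proof}
The functions
\[
P_1(z)=(1-z^M)\sum h_n^*z^n,\qquad
P_2(z)=\frac{(1+\theta z)P_1(z)-(1-z^M)}{z}
\]
are polynomials of degree at most $M+2$. With
$W(z)=(1-z^M)(z^2-z)+z^M(1+z)$, as $c\to0$,
\[
P_1=1-z^M+cW+O(c^2),\qquad2P_2=1-z^M+c(2+z)W/z+O(c^2).
\]
A polynomial $1-z^M+cU(z)+O(c^2)$ of bounded degree has one zero
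$\omega(1+cU(\omega)/M+O(c^2))$ near each $M$th root of unity $\omega$, and its
other zeros tend to infinity. In the two cases above,
$\operatorname{Re}U(\omega)$ equals $1+\operatorname{Re}\omega$ and
$3(1+\operatorname{Re}\omega)$. Both are positive because $M$ is odd. So for
small $c$ there is $\rho\in(1,2)$ such that $P_1P_2$ has no zero in $|z|\le\rho$.
The function $Q^*=P_2/P_1$ satisfies $Q^*(0)=\theta-c>0$ and
\[
1+\theta z-zQ^*(z)=(1-z^M)/P_1(z).
\]
Hence $Q^*(\omega)=\theta+1/\omega$ and $Q^*(\rho)>\theta+1/\rho$.

Let $\mathcal K$ be the union of the disc $|z|\le\rho$, the segment $[\rho,5]$,
and small closed discs of equal radius about the zeros $-3\omega$ of $D$. Its
complement is connected. Extend $Q^*$ from the first disc to $\mathcal K$, by the
constant $Q^*(\rho)$ on the segment and by $\theta+1/z$ on the small discs, where
its real part is positive. The extension has a continuous logarithm that is
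holomorphic in the interior and commutes with conjugation. Approximate this
logarithm by a real polynomial, exponentiate, and take a long Taylor polynomial
of the result. After each of the two approximations, restore the values at the
points $\omega$ and the derivatives of orders $0,\dots,4$ at the points
$-3\omega$ by Hermite interpolation. These corrections are as small as desired,
since the nodes are interior points. The outcome is a real polynomial $f_0$,
arbitrarily close to $Q^*$ on $\mathcal K$ and without zeros in $|z|\le6$, such
that
\begin{equation}
(1-z^M)D(z)\ \text{ divides }\ 1+\theta z-zf_0(z).\label{div}
\end{equation}

Fix such an $f_0$. For large $d$ put
\[
Q(z)=f(z)+(z/4)^df(16/z),\qquad f=f_0+f_1,\quad\deg f_1<6M.
\]
For bounded $f_1$, the second term of $Q$ tends to zero uniformly on $|z|\le7/2$
as $d\to\infty$. So \eqref{div} with $Q$ in place of $f_0$ is a real linear
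system for $f_1$ that converges to an invertible homogeneous system. It has a
solution $f_1\to0$. Put $p=d+1$ and $a=1+\theta z-zQ$, which gives (F1).

Since $f$ has no zero in $|z|\le4$, the quotient $(z/4)^df(16/z)/f(z)$ is a
Blaschke product of degree $d$ for that disc. It takes the value $-1$ at $d$
distinct points of $|z|=4$, which gives ii).

On $|z|=\rho$, and hence inside, $a^\circ$ is close to $1/P_1$. So $a^\circ$ has
no zero there. By Cauchy's estimates, the Taylor coefficients of $1/a^\circ-P_1$
have an arbitrarily small absolute sum. Dividing by $1-z^M$ gives (R1).

For i), it remains to show that $Q(z)>\theta+1/z$ on $[\rho,\infty)$. On
$[\rho,5]$, $f$ satisfies this inequality with a margin independent of $d$. The
second term of $Q$ tends to zero on $[\rho,3]$ and is positive on $[3,5]$. On
$[5,\infty)$ it is at least $(z/4)^d\min_{[0,6]}f$, which exceeds $|f(z)|+1$ for
large $d$.
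\end{proof}

\begin{lemma}\label{lreal}
Take $a,\theta$ from Lemma \ref{lbase} and $\eta=0$. For a sufficiently large $L$
these extend to a regular real frame satisfying (R1)--(R4). All sufficiently
close real frames also satisfy (R1)--(R4).
\end{lemma}
\begin{proof}
The sequence $g_t=h_t+\theta h_1h_{t-2}$ satisfies the initial conditions in
(F2), and $(a*g)_t=0$ for all $t\ge3$. By (R1), $c^2/3\le g_t\le1$ for $t\ge2$.
By Lemma \ref{lbase} i), $g$ converges geometrically to an $M$-periodic sequence
$g^\infty$. Let $\tilde g$ equal $g$ up to time $L-p$ and $g^\infty$ afterwards.
Then $(a*\tilde g)_t$ is exponentially small in $L$, uniformly in $t>p$.

A real polynomial that is positive on $[0,\infty)$ has strictly positive
coefficients after multiplication by a high power of $1+z$ (P\'olya, 1928).
Choose $\nu$ so that $P=(1+z)^\nu a^\circ$ has this property. For each of the
blocks $J=(p,L],(L,2L],\dots,((k-1)L,kL]$, let $U^J$ be the coefficient sequence
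of
\[
\frac{(1+z)^\nu}{1-z^M}\sum_{t=\min J}^{\max J-\deg P}z^t .
\]
This sequence is non-negative and $O(L)$. It vanishes before $J$ and is
$M$-periodic after time $\max J-p$. Moreover, $a*U^J$ vanishes outside $J$, and
on $J$ it lies between two positive constants independent of $L$. Hence
$\chi=\tilde g+L^{-2}\sum_JU^J$ satisfies (F2). For large $L$, $(a*\chi)_t$ is
positive and $O(L^{-2})$ on $(p,kL]$.

Define the increments by
\[
\sum_i\Delta_i(t)z^i=\kappa_t\,z^2D(z)\big(1+z+\dots+z^{d-2-5M}\big),
\]
where $\kappa_t$ is determined by \eqref{frame} for $v=\chi$. The polynomial
multiplying $\kappa_t$ has positive coefficients in all degrees $2,\dots,d$. So
$\kappa_t$ is positive and $O(L^{-2})$, and (R3) holds for large $L$. Both sides
of \eqref{frame} vanish for $v\in\Y$, which gives (F3). Regularity follows from
(Y), because the clock is positive and $d-1\ge10M$.

As $L\to\infty$,
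\[
\theta'\longrightarrow-\frac{g_2^\infty}{h_1g_0^\infty}
=\frac{s-\theta c^2+O(c^6)}{c^2(1-\theta s)+O(c^7)}=\tfrac12+c^3+O(c^4),
\]
with absolute implied constants. This gives (R2).

For small $\iota>0$, the polynomial $Q(z)+\iota\sum_{i=1}^{d-1}(z/4)^i$ has the
symmetry in Lemma \ref{lbase} ii). Its zeros are close to those of $Q$ and
symmetric in the circle $|z|=4$, so they are simple and remain on that circle.
This gives (R4).

For nearby frames, (R2) and (R3) hold by continuity. Condition (R1) holds by
Cauchy's estimates as before. Condition (R4) holds after multiplying the last
polynomial by a scalar close to one, to match the new $a_p$.
\end{proof}

The integers $p$ and $L$ are now fixed. For a large integer $\Lambda$, put
\[
\bar a(z)=\sum_{i=1}^p\bar a_iz^i=z(1-z^M)D(z)(1-\Lambda z)^{e},\qquad e=p-1-6M.
\]
For $t<p$, let $\bar\chi_t$ be the coefficient of $z^t$ in $z^2/\bar a(z)$. Then
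$\bar a_1=\bar\chi_1=1$, $\bar\chi_t=0$ for $t\le0$, and
\begin{equation}
\sum_i\bar a_i\bar\chi_{t-i}=0,\qquad3\le t\le p.\label{early}
\end{equation}
As $\Lambda\to\infty$, $\bar\chi_t\sim\binom{t+e-2}{t-1}\Lambda^{t-1}$ for
$1\le t<p$. So $\Lambda$ can be fixed with
\begin{equation}
|\bar a_p|>1,\qquad\bar\chi_1,\dots,\bar\chi_{p-1}>0,\qquad
\bar\chi_{p-2}/\bar\chi_{p-3}\ne\bar\chi_{p-1}/\bar\chi_{p-2}.\label{lam}
\end{equation}
The remaining numbers $\bar\chi_t$ ($p\le t\le kL$) and $\bar\Delta_i(q)$
($2\le i\le d$, $p<q\le kL$) will satisfy
\begin{equation}
\sum_{i=2}^d\bar\Delta_i(q)\bar\chi_{q-i}=-\sum_{i=1}^p\bar a_i\bar\chi_{q-i},
\qquad\text{and, if }q>L,\quad
\sum_{i=2}^d\bar\Delta_i(q)y_{q-i}=0\ \ (y\in\Y).\label{res}
\end{equation}
A \emph{label} of lag $i\in\{2,\dots,d\}$ is one of the symbols
$0,\sigma_i,\sigma_i',\bar\Delta_i(q)$. In an intended word, row $q>p$ of the
frame carries the labels $\bar\Delta_i(q)$ and every other row carries the labels
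$0$. Define $\bar\chi^\n$ and $\bar\beta$ from $\bar\chi$ as $\chi^\n$ and
$\beta$ were defined from $\chi$.

\begin{lemma}\label{lpattern}
There are a prime $\ell>3$ and rationals
$\bar\chi_t,\bar\Delta_i(q),\sigma_i,\sigma_i'$, with $\bar\chi$ $M$-periodic on
each $I_j$, such that the following hold for all $\n$ and all $t\ge3$.

i) These numbers and the $\bar a_i$ lie in $\Z_\ell$. The numbers $\bar a_p$,
$\bar\chi_r$ ($r\ge1$) and $\sigma_i-\sigma_i'$ are units. The systems
\eqref{res} hold and have full row rank modulo $\ell$.

ii) Let $\lambda_i$ be a label of lag $i$ for $2\le i\le d$. Let $\lambda'$ be a
label of lag $t-1$, with $\lambda'=0$ if $t>p$. Suppose that
\begin{equation}
\lambda'+\sum_{i=1}^p\bar a_i\bar\chi^\n_{t-i}
+\sum_{i=2}^d\lambda_i\bar\chi^\n_{t-i}\equiv0.\label{test}
\end{equation}
If $t\le p$, then $\lambda',\lambda_2,\dots,\lambda_{t-1}$ are all the label $0$.
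If $t>p$, the $\lambda_i$ are the labels of row $t$ of an intended word whose
first $t-1$ rows are those of $w(\n)$.

iii) Let $\lambda$ be a label of lag $t$, with $\lambda=0$ if $t\ge p$. If
$\lambda+\bar\chi^\n_t-\bar\beta\bar\chi^\n_{t-2}\equiv0$, then $t-2$ is a
multiple of $M$ in the last periodic stretch of $\bar\chi^\n$.
\end{lemma}
\begin{proof}
Regard $\bar\chi_p,\dots,\bar\chi_{kL}$ as indeterminates, identified only as
periodicity requires. Call an indeterminate \emph{single} if its index lies
outside all the $I_j$. Let $\mathbb F$ be the field of rational functions in the
indeterminates. By (Y), the systems \eqref{res} have full row rank at all
positive values of the indeterminates, and hence over $\mathbb F$. Consider the
product of their solution spaces over $\mathbb F$, with the $\sigma_i,\sigma_i'$
as further free coordinates.

Only finitely many different expressions occur in ii) and iii). It suffices to
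prove the stated conclusions for those that vanish identically on this product.
Indeed, one can then give positive rational values to the indeterminates, and
rational values to the free coordinates, so that none of the other expressions
and no $\sigma_i-\sigma_i'$ vanishes. Every sufficiently large prime $\ell$ then
works.

\emph{Claim.} Let $u=(\bar\chi_{q-i})_{i=2}^d$ and
$v=(m_i\bar\chi^\n_{t-i})_{i=2}^d\ne0$. Here $m_i\in\{0,1\}$, except that
$m_{t-1}=2$ is allowed. If $\sum v_i\bar\Delta_i(q)$ is constant on the solution
space of \eqref{res}, then $v=u$ and $t>p$.

First let $q\le L$. Then $v=\kappa u$ with $\kappa\in\mathbb F$, $\kappa\ne0$. No
entry of $v$ vanishes, so $t\ge p$, $m_2=m_3=1$ and
\[
\bar\chi^\n_{t-2}\,\bar\chi_{q-3}=\bar\chi^\n_{t-3}\,\bar\chi_{q-2}.
\]
If $q>p+1$, then $\bar\chi_{q-2}$ is an indeterminate different from
$\bar\chi_{q-3}$. It must equal $\bar\chi^\n_{t-2}$, so $\kappa=1$ and $t>p$. If
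$q=p+1$, then $\bar\chi^\n_{t-2}/\bar\chi^\n_{t-3}$ is a constant, so $t\le p+1$.
Now \eqref{lam} gives $t=p+1$, and again $\kappa=1$.

Next let $q>L$. Then $v_i=\kappa u_i+y_{q-i}$ for some $\kappa\in\mathbb F$ and
some $y\in\Y$ with entries in $\mathbb F$. All the $u_i$ are indeterminates. If
$\kappa=0$, positive values of the indeterminates contradict (Y). So
$\kappa\ne0$. Choose $i\le M+1$ with $q-i\equiv1\pmod M$. Then
$y_{q-i}=y_{q-i-1}=0$, so $v_iu_{i+1}=v_{i+1}u_i\ne0$. As before, $v_i=u_i$,
$\kappa=1$ and $t>p$. The coefficient of any indeterminate in $v-u$ is a
$\{0,\pm1\}$-valued segment of a member of $\Y$, and it vanishes by (Y). Hence
$v=u$, which proves the claim.

Suppose now that the expression in \eqref{test} vanishes identically. No
$\sigma_i$ or $\sigma_i'$ can occur in it with a non-zero coefficient. Two cases
remain.

In the first case, some label $\bar\Delta_i(q)$ occurs with a non-zero
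coefficient. Since $\bar\chi_1=1$, the coefficients of the labels of row $q$,
including $\lambda'$, form a vector $v$ as in the claim. So $t>p$, all
$\lambda_i=\bar\Delta_i(q)$, and by \eqref{res} the expression equals
\[
(\bar\chi^\n_{t-1}-\bar\chi_{q-1})+\bar a_p(\bar\chi^\n_{t-p}-\bar\chi_{q-p}).
\]
The first bracket is a difference of indeterminates and $|\bar a_p|>1$, so both
brackets vanish. Thus the $p$ clock terms preceding $t$ are those preceding $q$.
If they include a single indeterminate, it fixes the position, and row $t$ of
$w(\n)$ is row $q$ of the frame. Otherwise $q=jL+1$ for some $j<k$, the $p$ times
preceding $t$ lie in the $j$th periodic stretch, and $t\equiv1\pmod M$. Lowering
$n_j$ if necessary gives the required intended word.

In the second case, every label with a non-zero coefficient is $0$. For $t\le p$
this is the assertion. For $t>p$ one has $\sum\bar a_i\bar\chi^\n_{t-i}=0$. Since
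$\bar a_1\bar a_p\ne0$, neither $\bar\chi^\n_{t-1}$ nor $\bar\chi^\n_{t-p}$ is
single. Each periodic stretch is preceded by at least $p$ single indeterminates,
so $[t-p,t-1]$ lies in one stretch. Lengthening that stretch if necessary gives
an intended word with a base row at $t$. This proves ii).

Finally, suppose that the expression in iii) vanishes identically. Then $\lambda$
is not $\sigma_t$ or $\sigma_t'$. It is not $\bar\Delta_t(q)$ either, by the
claim at time $t+1$ with only $m_t$ non-zero. So
$\bar\chi^\n_t\bar\chi_{kL}=\bar\chi^\n_{t-2}\bar\chi_{kL+2-M}$, which forces
$\bar\chi^\n_{t-2}$ to be the indeterminate $\bar\chi_{kL}$.
\end{proof}

\begin{lemma}\label{lrational}
There is a rational frame with $\eta\ne0$ satisfying (R1)--(R4) and \eqref{cong}.
\end{lemma}
\begin{proof}
First construct a regular frame over $\Q_\ell$ that satisfies \eqref{cong}. Put
$\eta=0$ and $a=(1-z^M)D-\bar a/\ell$, so that $a_1=1/\ell$. Write
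$\tilde\chi=\ell\chi$, and set $\tilde\chi_0=\ell$, $\tilde\chi_1=1$ and
$\tilde\chi_t=\bar\chi_t$ for $t\ge p$. The equations
\[
\ell\tilde\chi_t=\sum_i\ell a_i\tilde\chi_{t-i},\qquad3\le t\le p,
\]
form a linear system for $\tilde\chi_2,\dots,\tilde\chi_{p-1}$. Modulo $\ell$ it
is the unitriangular system \eqref{early}, so it has a solution
$\tilde\chi_t\equiv\bar\chi_t$. Define $\theta$ by the formula for $\chi_2$ in
(F2). After scaling, the systems (F3) for the unknowns $\ell\Delta_i(t)$ reduce
modulo $\ell$ to \eqref{res}. These have full row rank, so the solutions
$\bar\Delta_i(t)$ lift to $\Z_\ell$.

Now approximate this frame and that of Lemma \ref{lreal} simultaneously. The
diagonal copy of $\Q$ is dense in $\R\times\Q_\ell$, and the same follows for any
affine space defined over $\Q$. Apply this first to $a$, to $\theta$, to
$\eta\ne0$ and to $(\chi_t)_{t>p}$, which range over such spaces. The values
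$\chi_t$ for $t\le p$ are polynomials in $a$ and $\theta$. By regularity, each of
the resulting rational systems (F3) has a real solution and an $\ell$-adic
solution close to the given ones. Its solution space is defined over $\Q$, so it
has a rational solution close to both.
\end{proof}

The next proof uses a standard argument on semigroups from control theory (cf.\
Jurdjevic and Sussmann, 1972) and the factorization of a generic matrix into
companion matrices (cf.\ Ye, 2017). Both are given in full.

\begin{lemma}\label{ltrans}
There is a finite set $\mathcal R$ of rational increment vectors, lying in both
$\Omega_\infty$ and $\Omega_\ell$, whose rows satisfy \textbf{T}.
\end{lemma}
\begin{proof}
Each point of $\Omega=\Omega_\infty\times\Omega_\ell$ gives a pair of matrices
$C(b)$ in $GL_d(\R)\times GL_d(\Z_\ell)$. Let $\mathcal O$ be the set of products
of $d$ such pairs.

A product of $d$ invertible $d\times d$ companion matrices determines its
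factors. Indeed, its rows express $d$ successive terms $x_1,\dots,x_d$ as linear
forms in $x_0,\dots,x_{1-d}$. The first row of the $j$th factor is the coordinate
vector of $x_j$ in the basis $x_{j-1},\dots,x_{j-d}$. This recipe is rational and
applies to all nearby matrices. Since $b_p=a_p$ is fixed, $C(b)$ in turn
determines $b$ rationally. Hence $\mathcal O$ is open, and a rational matrix
whose diagonal image lies in $\mathcal O$ is a product of matrices $C(b)$ with
rational increments in $\Omega$.

Let $\Sigma$ be the semigroup generated by the pairs $C(b)$ in
$\mathcal G=PGL_d(\R)\times PGL_d(\Z_\ell)$. By (R4), some generator $f$ has
relatively compact powers. Then $f^d$ is a limit of negative powers of $f$, so
some $f^{-n}$ lies in the image of $\mathcal O$. Multiplying by $f^n$ shows that
$\Sigma$ contains a neighbourhood of the identity, and hence an open subgroup.
That subgroup has finite index, because $PGL_d(\R)$ has at most two components
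and $PGL_d(\Z_\ell)$ is compact. Every element of $\Sigma$ has a positive power
in it. So $\Sigma$ is an open subgroup of $\mathcal G$, and it contains the image
of $SL_d(\R)\times\{I\}$.

Let $\Gamma$ be the group of $g\in GL_d(\Z_\ell)$ with $(I,g)\in\Sigma$. It is
closed, and it is normalized by the $\ell$-adic component $C$ of any generator.
Take two generators that differ only $\ell$-adically, at lag $j+1\le d$, where
their residues are $\sigma_{j+1}$ and $\sigma'_{j+1}$. Their $\ell$-adic
components $C,\tilde C$ satisfy $C^{-1}\tilde C=I+u\,e_de_j'$ with $u$ a unit. So
$\Gamma$ contains $I+\Z_\ell\,e_de_j'$ for all $j<d$. Right multiplication by
such matrices turns $C$ into a monomial matrix that permutes the coordinates
cyclically and normalizes $\Gamma$. Hence $\Gamma$ contains all elementary
matrices, and so contains $SL_d(\Z_\ell)$.

Thus $(g,g)\in\Sigma$ for every $g\in SL_d(\Z)$. Since $\Sigma$ is a group, there
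are a pair of scalars $\kappa$ and a product $W$ of generators with
$\kappa gW^{-1}\in\mathcal O$. Approximate $\kappa$ and the increments in $W$ by
rationals. Then $\kappa gW^{-1}$ is a rational matrix in $\mathcal O$, so
$\kappa g$ is a product of matrices $C(b)$ with rational increments in $\Omega$.
Let $\mathcal R$ collect the increments needed for the matrices
$g=I\pm e_ie_j'$, $i\ne j$, which generate $SL_d(\Z)$ as a semigroup.
\end{proof}

From here on $F$ is given and the increments $\Delta_2(t)$, $p<t\le L$, have been
redefined as in Section 4.4.

\begin{lemma}\label{lsim}
The solution $x$ of $w(\n)$ satisfies $\ell x_t\equiv\bar\chi^\n_t$ for all $t$.
If $T-2$ is a multiple of $M$ in the last periodic stretch, then
$x_T-\beta x_{T-2}$ equals $F(\n)$ times a non-zero number.
\end{lemma}
\begin{proof}
Put $t_0=0$, $t_j=t_{j-1}+L+n_jM$ for $j<k$, and $t_k=\infty$. Define
\[
y^{(1)}=\zeta E_1F,\qquad y^{(j+1)}=(I+\eta X_j)\tau^{L+n_jM}y^{(j)} .
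\]
Then $x_t=\chi_t$ for $t\le p$, and for $t>p$,
\[
x_t=\chi^\n_t+y^{(j)}_{t-t_{j-1}}\qquad(t_{j-1}<t\le t_j).
\]
On $(p,L]$ this holds by the redefinition of $\Delta_2(t)$. At the later rows of
the frame it holds by (F3). At the added base rows it holds because $a$
annihilates both $\Y$ and the $M$-periodic sequences. All $y^{(j)}$ have entries
in $\Z_\ell$, so \eqref{cong} gives the first assertion.

The map $X_j$ reads only the classes $R_j$ and writes only to $R_{j+1}$. By
\eqref{subst} and induction, $y^{(j)}$ is supported on the classes
$R_1\cup\dots\cup R_j$. Its part on $R_j$ is a non-zero scalar times $E_jF_j$,
where $F_j$ is $F$ with the first $j-1$ components of $\n$ substituted. Now take
$j=k$. The number $y^{(k)}_{T-t_{k-1}}$ is $F(\n)$ times a non-zero number,
because $R_k=\{2\}$. Finally, $y^{(k)}_{T-2-t_{k-1}}=0$ and
$\chi^\n_T=\beta\chi^\n_{T-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
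The sets \eqref{sets} satisfy \textbf{T} by Lemma \ref{ltrans}. By Theorem
\ref{t1} and Proposition \ref{p3}, it remains to show that they admit a null word
if and only if $F$ has a zero in $\N^{k-1}$.

a) Suppose $F(\n)=0$. Truncate $w(\n)$ at a time $T$ as in Lemma \ref{lsim}, and
add $\theta'$ at lag $1$ of row $T-1$. The final term becomes
$x_T-\beta x_{T-2}=0$, so this word is null.

b) Conversely, take a null word of length $T$. By (R1)--(R3), Lemma \ref{lrigid}
applies. Two members of $\Theta$ add up to less than $1-c^3$. So $\theta_2$ and
$\theta_{T-1}$ are both non-zero, at least one of them is $\theta'$, and there is
no other increment at lag $1$.

By \eqref{word}, $x_T$ is a sum over the increasing paths from $0$ to $T$ of
products of weights, where the step from $t-i$ to $t$ has weight $b_i(t)$.
Reflecting the weights by $t\mapsto T-t$ preserves $x_T$ and the length of each
step. The result is again a word, since the rows form a Cartesian product, and
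$\theta_2$ and $\theta_{T-1}$ are exchanged. So assume $\theta_{T-1}=\theta'$.

Every $b_i\in B_i$ other than $b_1=a_1+\theta$ has $\ell b_i\in\Z_\ell$, and
every $b_1\ne a_1+\theta$ has $\ell b_1\equiv1$. If $\theta_2\ne\theta$,
induction would give $\ell^tx_t\equiv1$ for $0\le t\le T$. Hence
$\theta_2=\theta$.

c) Remove the increment $\theta'$, and let $x$ now be the solution of the
resulting word. Then $x_T=\beta x_{T-2}$, and $\beta\equiv\bar\beta$ is a unit.
Put $\tilde x=\ell x$. The terms $\tilde x_0,\tilde x_1,\tilde x_2$ lie in
$\Z_\ell$ by (F2) and \eqref{cong}. For $3\le t\le T$,
\begin{equation}
\ell\tilde x_t=\sum_i\ell b_i(t)\,\tilde x_{t-i},\qquad
\ell b_i(t)\in\Z_\ell,\quad\ell b_1(t)\equiv1.\label{trap}
\end{equation}
If some $\tilde x_t$ were outside $\Z_\ell$, then by \eqref{trap} the
$\ell$-adic absolute values would increase strictly from the first such term
onwards. This contradicts $\tilde x_T=\beta\tilde x_{T-2}$. So all $\tilde x_t$
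lie in $\Z_\ell$, and the sum in \eqref{trap} is $\equiv0$ for $3\le t\le T$.

d) Give each increment at lags $2,\dots,d$ a label according to its origin in
\eqref{sets}. Thus $0$ has label $0$, $\Delta_i(q)$ has label $\bar\Delta_i(q)$,
and an increment from $\mathcal R$ has label $\sigma_i$ or $\sigma_i'$. In each
case $\ell$ times the increment is congruent to its label. Entries that multiply
an $x_r$ with $r<0$ have no effect and are ignored.

The following statement holds for $3\le t\le T+1$. The first $t-1$ rows are those
of some $w(\n)$, except possibly for the entry of row $t-1$ that multiplies
$x_0$. For $t=3$ this was shown in b). Assume it for some $t\le T$, and let
$\lambda'$ be the label of the exceptional entry, with $\lambda'=0$ if $t>p$. By
Lemma \ref{lsim},
\[
\tilde x_r\equiv\bar\chi^\n_r\quad(r\le t-2),\qquad
\tilde x_{t-1}\equiv\bar\chi^\n_{t-1}+\lambda'.
\]
The congruence found in c) is therefore \eqref{test}, and Lemma \ref{lpattern}
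ii) gives the statement for $t+1$.

e) By the statement for $T+1$, the relation $\tilde x_T=\beta\tilde x_{T-2}$
reduces to the congruence in Lemma \ref{lpattern} iii). So $T-2$ is a multiple of
$M$ in the last periodic stretch. In particular $T>p$, there is no exceptional
entry, and $x$ is the solution of $w(\n)$ up to time $T$. Lemma \ref{lsim} now
gives $F(\n)=0$.
\end{proof}
\end{appendices}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Aknouche, A., Gouveia, S. and Scotto, M. G. (2023). Random multiplication versus
random sum: auto-regressive-like models with integer-valued random inputs.
arXiv:2312.11137.

Baeumer, B. and Kresin, C. (2026). Undecidability of stationarity for signed ReLU
Hawkes processes. arXiv:2612.04766.

Bell, P., Halava, V., Harju, T., Karhum\"aki, J. and Potapov, I. (2008). Matrix
equations and Hilbert's tenth problem. {\it Int. J. Algebra Comput.} 18,
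1231--1241.

Bougerol, P. and Picard, N. (1992). Strict stationarity of generalized
autoregressive processes. {\it Ann. Probab.} 20, 1714--1730.

Brandt, A. (1986). The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary
coefficients. {\it Adv. Appl. Probab.} 18, 211--220.

Cassaigne, J., Halava, V., Harju, T. and Nicolas, F. (2014). Tighter
undecidability bounds for matrix mortality, zero-in-the-corner problems, and
more. arXiv:1404.0644.

Gamarnik, D. (2002). On deciding stability of constrained homogeneous random
walks and queueing systems. {\it Math. Oper. Res.} 27, 272--293.

Jones, J. P. (1982). Universal Diophantine equation. {\it J. Symbolic Logic} 47,
549--571.

Jurdjevic, V. and Sussmann, H. J. (1972). Control systems on Lie groups.
{\it J. Differential Equations} 12, 313--329.

Matiyasevich, Yu. V. (1993). {\it Hilbert's Tenth Problem}. MIT Press.

Nicholls, D. F. and Quinn, B. G. (1982). {\it Random Coefficient Autoregressive
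Models: An Introduction}. Springer.

Paterson, M. S. (1970). Unsolvability in $3\times3$ matrices. {\it Stud. Appl.
Math.} 49, 105--107.

P\'olya, G. (1928). \"Uber positive Darstellung von Polynomen.
{\it Vierteljschr. Naturforsch. Ges. Z\"urich} 73, 141--145.

Quartz, T., Shevchenko, I. O., De Sterck, H. and Liu, J. (2026). Mortality is
undecidable for $2\times2$ integer matrices. arXiv:2611.06562.

Rogozin, B. A. (1961). An estimate for concentration functions. {\it Theory
Probab. Appl.} 6, 94--97.

Rudin, W. (1987). {\it Real and Complex Analysis}, 3rd edition. McGraw-Hill.

Tsitsiklis, J. N. and Blondel, V. D. (1997). The Lyapunov exponent and joint
spectral radius of pairs of matrices are hard---when not impossible---to compute
and to approximate. {\it Math. Control Signals Systems} 10, 31--40.

Ye, K. (2017). New classes of matrix decompositions. {\it Linear Algebra Appl.}
514, 47--81.
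\par\endgroup
\end{document}
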